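\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\overline{\pi}}

\begin{document}
\begin{frontmatter}
\title{An elementary proof of the Wasserstein bound for black-box Langevin Monte Carlo with $p$-generalized Gaussian smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Langevin Monte Carlo (LMC) can be applied to a convex, weakly smooth potential by smoothing it, adding a quadratic penalty and estimating gradients from function values. Doan, Dang and Nguyen bounded the Wasserstein error of this method for $p$-generalized Gaussian smoothing. We give a short proof of their theorem, with its constants and its whole range of step sizes, under the batch-size condition that their argument also imposes. An ordinary differential equation takes the place of the Langevin diffusion, one rejection step controls smoothing and penalization together, and the errors are summed by a geometric series.
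\end{abstract}
\end{frontmatter}

\section{Introduction}

Much of Bayesian computation reduces to drawing samples from a density
\[
\pi(x)=e^{-U(x)}\Big/\int_{\R^d}e^{-U(y)}\,dy
\]
with a convex potential $U$. LMC does this approximately by iterating
\[
x_{k+1}=x_k-\eta\nabla U(x_k)+\sqrt{2\eta}\,\varsigma_k,\qquad \varsigma_k\sim N(0,I).
\]
Its standard analysis \cite{DK19} needs strong convexity and a Lipschitz gradient. Chatterji et al.\ \cite{CDJB} treated H\"older gradients by Gaussian smoothing, a device from optimization \cite{NS}, and Roy et al.\ \cite{RSBG} replaced the gradient by an estimate built from function values. Doan, Dang and Nguyen \cite{DDN} combined these ideas with $p$-generalized Gaussian smoothing. Their Theorem~1 bounds the Wasserstein distance from the $K$th iterate to $\pi$.

Their proof, the only one known to us, couples the chain with a stationary Langevin diffusion. It imports a discretization estimate and a recursion lemma from \cite{DK19}, a weighted total variation inequality from \cite{Villani}, a moment bound from \cite{DM}, and an estimate of the effect of the penalty from \cite{DKR}. Sharper discretization bounds are known for steps up to the reciprocal of the smoothness constant \cite{DMM,DK26,PW}, also with uniformly sub-Gaussian gradient errors \cite{XR}. They rest on the diffusion or on gradient flows in Wasserstein space. The theorem of \cite{DDN} allows steps almost twice as long, and its gradient estimate has unbounded variance.

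In this paper we prove the theorem without stochastic calculus and without any of these imported results. We compare one step of the chain with a solution of Newton's equation started in equilibrium, so that the discretization error is a Taylor remainder. We then compare the smoothed, penalized density directly with $\pi$ by one step of rejection sampling. Both devices are classical. It is well known that LMC is Hamiltonian Monte Carlo with one leapfrog step \cite{Neal,BE}, and unadjusted Hamiltonian Monte Carlo is compared with the exact flow in \cite{MS,DE}. The rejection coupling is a relative of the maximal coupling behind \cite[Theorem 6.15]{Villani}. Our treatment of the centred gradient noise follows \cite{DK19,RSBG}. What we add is the observation that these devices suffice, together with short proofs of the smoothing estimates.

Section 2 gives the assumptions and the properties of the smoothing. Section 3 describes the black-box algorithm and proves the theorem, and Section 4 concludes. The lemmas are proved in Appendix B.

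\section{Weakly smooth potentials and $p$-generalized Gaussian smoothing}

We write $|\cdot|$ for the Euclidean norm, and $\|X\|=(E|X|^2)^{1/2}$ for a random vector $X$. The distance $W_2$ is recalled in Appendix A. Throughout, $e^{-U}$ is integrable and the two assumptions of \cite{DDN} are in force.

\medskip
\noindent A.1\quad $U:\R^d\to\R$ is convex, and $\nabla U(x)$ denotes a subgradient at $x$.

\noindent A.2\quad For some $L>0$ and $\alpha\in[0,1]$, $|\nabla U(x)-\nabla U(y)|\le L|x-y|^\alpha$ for all $x,y$.

\begin{rem}
Being log-concave, $\pi$ has moments of all orders. Integrating A.2 along a segment gives
\begin{equation}\label{eq:taylor}
0\le U(x+z)-U(x)-\langle\nabla U(x),z\rangle\le\frac{L}{1+\alpha}|z|^{1+\alpha}.
\end{equation}
\end{rem}

Fix $p\in[1,2]$ and $\mu>0$. Let $\xi$ have density $\rho(z)\propto\exp(-\sum_i|z_i|^p/p)$, and put
\[
f_\mu(x)=Ef(x+\mu\xi),\qquad s(z)=\big(\operatorname{sign}(z_i)|z_i|^{p-1}\big)_{i\le d}.
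\]
The density $\rho$ is Lipschitz, and its gradient $-s\rho$ is continuous almost everywhere and decays exponentially. So if $f$ is measurable with polynomial growth, dominated convergence in $f_\mu(x)=\mu^{-d}\int f(y)\rho((y-x)/\mu)\,dy$ shows that $f_\mu$ is $C^1$ and
\begin{equation}\label{eq:stein}
\nabla f_\mu(x)=\mu^{-1}E[f(x+\mu\xi)\,s(\xi)].
\end{equation}
If $f$ is also convex, averaging its subgradient inequality shows that $f_\mu$ is convex and $\nabla f_\mu=(\nabla f)_\mu$. Set
\[
M=\frac{L\,d^{(1-\alpha)/p}}{\mu^{1-\alpha}(1+\alpha)^{1-\alpha}},\qquad
a_0=\frac{L\mu^{1+\alpha}d^{(1+\alpha)/p}}{1+\alpha}.
\]

\begin{lem}\label{lem:smooth}
(i) $0\le U_\mu-U\le 2a_0$.

(ii) $U_\mu$ is $C^2$, and $0\preceq\nabla^2U_\mu\preceq L(2\mu)^{\alpha-1}I\preceq MI$.
\end{lem}
\begin{proof}
See Appendix B.1.
\end{proof}

\section{Black-box sampling for the regularized potential}

For $\lambda>0$ let $\overline U=U+\frac\lambda2|\cdot|^2$, and write
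\[
V=\overline U_\mu,\qquad \bp_\mu\propto e^{-V},\qquad \beta=M+\lambda,\qquad
a=a_0+\tfrac12\lambda\mu^2(d+1)^{2/p}.
\]
Up to a constant, $V=U_\mu+\frac\lambda2|\cdot|^2$. Hence $\lambda I\preceq\nabla^2V\preceq\beta I$ by Lemma~\ref{lem:smooth}. The algorithm of \cite{DDN} is
\[
x_{k+1}=x_k-\eta\,g(x_k)+\sqrt{2\eta}\,\varsigma_k,\qquad
g(x)=\frac1n\sum_{j=1}^n\frac{V(x+\mu\xi^{(j)})-V(x)}{\mu}\,s(\xi^{(j)}),
\]
where $\varsigma_k\sim N(0,I)$ and $\xi^{(1)},\dots,\xi^{(n)}\sim\rho$ are drawn independently at each step. Let $\bp_{\mu,k}$ be the law of $x_k$, and let $\bar g(x)=Eg(x)$.

\begin{lem}\label{lem:grad}
For every $x\in\R^d$, we have $|\bar g(x)-\nabla V(x)|\le\beta\mu d^{1/p}$ and
\[
\|g(x)-\bar g(x)\|\le\frac1{\sqrt n}\Big((d+2)^{1/p}|\nabla V(x)|+\tfrac12\beta\mu(d+3)^{3/p}\Big).
\]
\end{lem}
\begin{proof}
See Appendix B.2.
\end{proof}

We first compare $\bp_\mu$ with $\pi$, and then the chain with $\bp_\mu$. For $X\sim\pi$ put
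\[
\sigma=\|X\|,\qquad m=(E|X|^4)^{1/2},\qquad \delta=2a+\tfrac12\lambda m.
\]

\begin{lem}\label{lem:target}
(i) For every $\lambda>0$, $W_2^2(\bp_\mu,\pi)\le4m\delta e^\delta$.

(ii) If $a\le0.1$ and $\lambda\sigma^2\le1$, then $W_2(\bp_\mu,\pi)\le3\sigma\sqrt a+4c_0\lambda\sigma^3$, where $c_0$ is a universal constant.
\end{lem}
\begin{proof}
See Appendix B.3.
\end{proof}

We can now state the theorem of \cite{DDN}. The lower bound on $n$ below is absent from their statement, but their proof assumes it, with $2\sqrt2$ in place of the smaller number $8/3$. Remark~\ref{rem:n} shows that some such condition is necessary.

\begin{thm}\label{thm:main}
Suppose that
\begin{equation}\label{eq:hyp}
0<\eta<\frac2{M+2\lambda},\qquad
n\ge\frac83\cdot\frac{\beta^2\eta\,(d+2)^{2/p}}{\lambda(1-\lambda\eta)}.
\end{equation}
If $\lambda$ is sufficiently small, then for every initial law and every $K\ge0$,
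\begin{align}
W_2(\bp_{\mu,K},\pi)\le{}&(1-0.5\lambda\eta)^{K/2}\,W_2(\bp_{\mu,0},\bp_\mu)
+1.9\frac\beta\lambda\sqrt{\eta d}+2\frac\beta\lambda\mu d^{1/p}\notag\\
&+\sqrt{\frac{\eta}{\lambda n}}\,\beta\mu(d+3)^{3/p}
+\sqrt{\frac{\beta\eta d}{\lambda n}}\,(d+2)^{1/p}\notag\\
&+3\sqrt{\frac{da}\lambda}+C\lambda(d\log d)^4.\label{eq:main}
\end{align}
Explicitly, let $\lambda(d+2)^{2/p}\le n\beta$, which is true whenever $\lambda\le M(d+2)^{-2/p}$.

(i) If $4\lambda m\delta e^\delta\le9da$, which is true for all small $\lambda$, then \eqref{eq:main} holds with $C=0$, and hence with every $C\ge0$.

(ii) If instead $\lambda\sigma^2\le1$, $a\le0.1$ and $\sigma\le C_0\,d\log d$, then \eqref{eq:main} holds with $C=4c_0C_0^3$.
\end{thm}

Part (i) already gives the statement of \cite{DDN}, where $L$ and $\mu$ are held fixed when $\lambda$ is chosen. Part (ii) adds a range of $\lambda$ that does not shrink as $\mu\to0$. Its assumptions on $a$ and $\sigma$ are those used in the proof in \cite{DDN}, where the second moment is centred at a minimizer whose norm is treated as a constant.

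\begin{proof}
Put $t=\lambda\eta\in(0,1)$, $\epsilon=(d+2)^{2/p}/n$ and $w_k=W_2(\bp_{\mu,k},\bp_\mu)$. We may assume $w_0<\infty$. Fix $k$, and choose $Y\sim\bp_\mu$ so that $\Delta=x_k-Y$ has $\|\Delta\|=w_k$, with $(x_k,Y)$ independent of the variables drawn at step $k$.

\medskip
\emph{An exact step.} Solve
\[
\ddot Q_\tau=-\nabla V(Q_\tau),\qquad Q_0=Y,\quad\dot Q_0=\varsigma_k.
\]
The field $(q,v)\mapsto(v,-\nabla V(q))$ is $C^1$, Lipschitz and divergence free. Its flow therefore exists for all time and preserves volume. It also conserves $V(q)+|v|^2/2$, so it preserves the density proportional to $e^{-V(q)-|v|^2/2}$. Thus $Q_\tau\sim\bp_\mu$ and $\dot Q_\tau\sim N(0,I)$ for every $\tau$. In particular $\|Q_\tau-Y\|\le\tau\sqrt d$. At time $T=\sqrt{2\eta}$, Taylor's formula reads
\begin{gather*}
Q_T=Y-\eta\nabla V(Y)+\sqrt{2\eta}\,\varsigma_k-R,\\
R=\int_0^T(T-\tau)\big(\nabla V(Q_\tau)-\nabla V(Y)\big)\,d\tau,
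\end{gather*}
and $\|R\|\le\beta\sqrt d\,T^3/6=\frac{\sqrt2}3\beta\eta^{3/2}\sqrt d$.

\medskip
\emph{Comparison with the chain.} Write $\nabla V(x_k)-\nabla V(Y)=H\Delta$, where the symmetric matrix $H=\int_0^1\nabla^2V(Y+\tau\Delta)\,d\tau$ has eigenvalues in $[\lambda,\beta]$. Then
\[
x_{k+1}-Q_T=(I-\eta H)\Delta+B-N,
\]
where $B=R-\eta(\bar g-\nabla V)(x_k)$ and $N=\eta(g-\bar g)(x_k)$. Integration by parts gives $\|\nabla V(Y)\|^2=E\operatorname{tr}\nabla^2V(Y)\le\beta d$, so $\|\nabla V(x_k)\|\le\|H\Delta\|+\sqrt{\beta d}$. By Lemma~\ref{lem:grad}, $\|B\|\le b$ and $\|N\|\le\eta\sqrt\epsilon\,\|H\Delta\|+c$, where
\[
b=\tfrac{\sqrt2}3\beta\eta^{3/2}\sqrt d+\eta\beta\mu d^{1/p},\qquad
c=\frac{\eta\beta\mu(d+3)^{3/p}}{2\sqrt n}+\eta\sqrt{\epsilon\beta d}.
\]
Given $(x_k,Y,\varsigma_k)$, the vector $N$ has mean zero and the other terms are fixed. Hence $N$ is orthogonal to them, and
\begin{align*}
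w_{k+1}^2&\le\big(\|(I-\eta H)\Delta\|+b\big)^2+\big(\eta\sqrt\epsilon\,\|H\Delta\|+c\big)^2\\
&\le\frac{\|(I-\eta H)\Delta\|^2+\frac43\epsilon\eta^2\|H\Delta\|^2}{1-t/2}+\frac{2b^2}t+4c^2.
\end{align*}
The second line uses $(y+z)^2\le y^2/(1-\theta)+z^2/\theta$ with $\theta=t/2$ and with $\theta=1/4$. For $u\in[\lambda,\beta]$, the two conditions in \eqref{eq:hyp} give $|1-\eta u|\le1-t$ and $\frac43\epsilon\eta^2u^2\le\frac12t(1-t)$. Therefore
\begin{equation}\label{eq:stable}
(1-\eta u)^2+\tfrac43\epsilon\eta^2u^2\le(1-t)(1-t/2)\qquad(\lambda\le u\le\beta).
\end{equation}
Applied to the eigenvalues of $H$, this yields
\[
w_{k+1}^2\le(1-t)w_k^2+2b^2/t+4c^2.
\]

\emph{Summation.} Summing the geometric series and taking square roots gives $w_K\le(1-t)^{K/2}w_0+\sqrt2\,b/t+2c/\sqrt t$, that is,
\begin{align}
w_K\le{}&(1-\lambda\eta)^{K/2}w_0+\frac23\frac\beta\lambda\sqrt{\eta d}+\sqrt2\frac\beta\lambda\mu d^{1/p}\notag\\
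&+\sqrt{\frac\eta{\lambda n}}\,\beta\mu(d+3)^{3/p}+2\sqrt{\frac{\epsilon\beta\eta d}\lambda}.\label{eq:chain}
\end{align}
So far $\lambda$ was arbitrary. The condition $\lambda(d+2)^{2/p}\le n\beta$ says that $\epsilon\le\beta/\lambda$, so half of the last term is at most $\frac\beta\lambda\sqrt{\eta d}$. Since $\frac23+1<1.9$, the first two lines of \eqref{eq:main} bound $w_K$.

By the triangle inequality, it remains to bound $W_2(\bp_\mu,\pi)$ by the third line. In case (i) this is Lemma~\ref{lem:target}(i). The condition in (i) holds for small $\lambda$ because its left side tends to $0$ while $a\ge a_0>0$. In case (ii) use Lemma~\ref{lem:target}(ii), with $\sigma\le\lambda^{-1/2}$ and $\sigma^3\le C_0^3(d\log d)^4$. The latter is valid because $0<\sigma\le C_0d\log d$ forces $d\ge2$.
\end{proof}

\begin{rem}\label{rem:n}
With no restriction on $n$, the bound is false. Take $p=2$, $U=|x|^2/2$, $L=\alpha=n=\eta=1$ and any $\lambda<1/2$. Then $g(x)=\beta\langle x,\xi\rangle\xi+\frac12\beta\mu|\xi|^2\xi$, and
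\[
\|x_{k+1}\|^2\ge\big((1-\beta)^2+(d+1)\beta^2\big)\|x_k\|^2+2d\ge2\|x_k\|^2+2d.
\]
The left side of \eqref{eq:main} diverges as $K\to\infty$, while the right side stays bounded.

One may, however, fix $n$ and $\eta$ before $\lambda$. The proof needs \eqref{eq:hyp} only for $t<1$ and \eqref{eq:stable}, and both hold for all small $\lambda$ once $\eta M(1+\frac43\epsilon)<2$. Indeed, the left side of \eqref{eq:stable} is convex in $u$. As $\lambda\to0$, it equals $1-2t+O(t^2)$ at $u=\lambda$ and has a limit below $1$ at $u=\beta$.
\end{rem}

\begin{rem}
The proof also fills three gaps in \cite{DDN}. There the constant $1.9$ is derived only for small $\eta$. The variance lemma gives $(d+2)^{2/p}$ where the theorem uses $(d+2)^{1/p}$. Finally, the last term of \eqref{eq:main} is taken from a bound on $W_2^2$, which supports only a term of order $\sqrt\lambda$. Lemma~\ref{lem:target}(i) gives that order by elementary means, and Lemma~\ref{lem:target}(ii) gives the stated order $\lambda$.
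\end{rem}

\section{Conclusion}

The bound of \cite{DDN} follows from conservation of volume and energy, one rejection step, and elementary moment estimates. Functional inequalities enter only in part (ii) of Theorem~\ref{thm:main}, to obtain a penalty error linear in $\lambda$ uniformly as $\mu\to0$. We have not tried to improve the dependence on $\eta$ or on $\beta/\lambda$, and the results of \cite{DMM,DK26,PW} suggest that it is not optimal.

\appendix
\section{Distance measures}

For probability measures $\nu,\nu'$ on $\R^d$, $W_2(\nu,\nu')$ is the infimum of $\|X-Y\|$ over all pairs with $X\sim\nu$ and $Y\sim\nu'$. The infimum is attained, and $W_2$ satisfies the triangle inequality \cite[Chapters 4 and 6]{Villani}.

\section{Proofs}

The moments of $\xi$ used below are collected in Lemma~\ref{lem:moments}.

\subsection{Proof of Lemma \ref{lem:smooth}}

(i) Put $z=\mu\xi$ in \eqref{eq:taylor} and take expectations, using $E\xi=0$ and $E|\xi|^{1+\alpha}\le2d^{(1+\alpha)/p}$.

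(ii) The function $U_\mu$ is convex, and $\nabla U_\mu=(\nabla U)_\mu$ is $C^1$ by \eqref{eq:stein}. Fix a unit vector $v$, and set $f=\langle v,\nabla U\rangle$ and $M_0=L(2\mu)^{\alpha-1}$. We split $f$ into a Lipschitz part and a bounded part by the classical inf-convolution; see \cite[Lemma 5]{Steph} for a recent use. The concave function $r\mapsto r^\alpha$ lies below its tangent at $2\mu$, so
\[
|f(x)-f(y)|\le\alpha M_0|x-y|+2(1-\alpha)\mu M_0.
\]
Consequently
\[
\phi(x)=\inf_y\{f(y)+\alpha M_0|x-y|\}+(1-\alpha)\mu M_0
\]
is $\alpha M_0$-Lipschitz and satisfies $|f-\phi|\le(1-\alpha)\mu M_0$. The average $\phi_\mu$ is also $\alpha M_0$-Lipschitz. Applying \eqref{eq:stein} to $f-\phi$, we get
\[
\langle v,\nabla^2U_\mu\,v\rangle=\partial_v\phi_\mu+\partial_v(f-\phi)_\mu
\le\alpha M_0+(1-\alpha)M_0\,E|\langle v,s(\xi)\rangle|\le M_0.
\]
Finally $M_0\le M$, because $1+\alpha\le2d^{1/p}$. \qed

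\subsection{Proof of Lemma \ref{lem:grad}}

Since $Es(\xi)=0$, identity \eqref{eq:stein} gives $\bar g(x)=\nabla V_\mu(x)=E\nabla V(x+\mu\xi)$. This is within $\beta\mu E|\xi|\le\beta\mu d^{1/p}$ of $\nabla V(x)$.

For the variance we expand to first order, as in \cite{NS}. Each of the $n$ independent summands of $g(x)$ has length at most
\[
\big(|\langle\nabla V(x),\xi\rangle|+\tfrac12\beta\mu|\xi|^2\big)\,|s(\xi)|.
\]
By Lemma~\ref{lem:moments}, its $L^2$ norm is at most $(d+2)^{1/p}|\nabla V(x)|+\frac12\beta\mu(d+3)^{3/p}$. Centring does not increase this norm, and averaging then divides it by $\sqrt n$. \qed

\subsection{Proof of Lemma \ref{lem:target}}

(i) Let $h\ge0$, $Z=\int e^{-h}d\pi$ and $\nu=e^{-h}\pi/Z$. Draw $X\sim\pi$ and keep it with probability $e^{-h(X)}$. Otherwise replace it by an independent draw from $\nu$. The result has law $e^{-h}\pi+(1-Z)\nu=\nu$. Now $1-e^{-h}\le h$ and $\nu\le\pi/Z$, and $Z\ge e^{-Eh(X)}$ by Jensen's inequality. So, with $X'$ an independent copy of $X$,
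\begin{equation}\label{eq:reject}
W_2^2(\nu,\pi)\le e^{Eh(X)}\,E\big[h(X)\,|X-X'|^2\big].
\end{equation}
Take $h=U_\mu-U+\frac\lambda2|\cdot|^2$, so that $\nu=\bp_\mu$. By Lemma~\ref{lem:smooth}(i), $h\ge0$ and $\|h(X)\|\le\delta$. Also $(E|X-X'|^4)^{1/2}\le4m$. The Cauchy--Schwarz inequality in \eqref{eq:reject} proves (i).

(ii) Here we use two published facts. For a probability density $\nu$ on $\R^d$, let $C_P$ be the best constant in the Poincar\'e inequality $\operatorname{Var}_\nu f\le C_P\int|\nabla f|^2d\nu$.
\begin{itemize}
\item If $\nu$ is log-concave, then $C_P\le c_0\int|x|^2d\nu$ with $c_0$ universal \cite{KLS,Bobkov}.
\item If $\log\nu$ is $C^1$ and $f$ is a smooth probability density with respect to $\nu$, with $f$ and $\nabla f$ bounded, then $W_2^2(f\nu,\nu)\le2C_P^2\int|\nabla f|^2d\nu$ \cite[Theorem 1.1(5)]{Liu}.
\end{itemize}
Take $h=U_\mu-U\in[0,2a]$, so that $\nu\propto e^{-U_\mu}$. Then \eqref{eq:reject} gives $W_2^2(\nu,\pi)\le4ae^{2a}\sigma^2\le9a\sigma^2$. Since $\nu\le e^{2a}\pi$, we also have $\int|x|^2d\nu\le e^{0.2}\sigma^2$. Write $\bp_\mu=f\nu$ with $f=e^{-\lambda|x|^2/2}/Z'$. Jensen's inequality gives $Z'\ge\exp(-e^{0.2}/2)>1/2$, so $|\nabla f|\le2\lambda|x|$. The two facts yield
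\[
W_2(\bp_\mu,\nu)\le2\sqrt2\,e^{0.3}c_0\lambda\sigma^3\le4c_0\lambda\sigma^3,
\]
and the triangle inequality proves (ii). \qed

\subsection{Additional lemma}

\begin{lem}\label{lem:moments}
Let $s=s(\xi)$, $|v|=1$ and $1\le q\le2$. Then
\begin{gather*}
E|\xi|\le d^{1/p},\qquad E|\xi|^q\le2d^{q/p},\qquad E\langle v,s\rangle^2\le1,\\
E\big[\langle v,\xi\rangle^2|s|^2\big]\le(d+2)^{2/p},\qquad E\big[|\xi|^4|s|^2\big]\le(d+3)^{6/p}.
\end{gather*}
\end{lem}
\begin{proof}
Let $S=\sum_i|\xi_i|^p$ and $r=2/p\in[1,2]$. The variables $|\xi_i|^p/p$ are independent and gamma distributed with shape $1/p$, so $ES^k=d(d+p)\cdots(d+(k-1)p)$. Monotonicity of $\ell^p$ norms and concavity of $u\mapsto u^{2-r}$ give
\[
|\xi|^2\le S^r,\qquad |s|^2=\sum_i(|\xi_i|^p)^{2-r}\le d^{r-1}S^{2-r}.
\]
By Jensen's inequality, $E|\xi|\le d^{1/p}$, $E|s|^2\le d$, and
\[
E|\xi|^q\le(ES^2)^{q/(2p)}\le(1+p)^{1/p}d^{q/p}\le2d^{q/p}.
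\]
The law of $\xi$ is invariant under permutations and sign changes of the coordinates, so $E[ss^\top]$ and $E[|s|^2\xi\xi^\top]$ are multiples of $I$. Their traces are at most $d$ and $d^{r-1}ES^2\le d(d+2)^r$, respectively. This gives the third and fourth bounds. For the last, H\"older's inequality and the inequality of arithmetic and geometric means give
\begin{align*}
E\big[|\xi|^4|s|^2\big]&\le d^{r-1}ES^{2+r}\le d^{r-1}(ES^3)^{2-r}(ES^4)^{r-1}\\
&=d(d+p)(d+2p)\,[d(d+3p)]^{r-1}\le(d+3)^{2r+1}\le(d+3)^{3r}.\qedhere
\end{align*}
\end{proof}

\end{document}
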